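# PRIVATE EVOLUTION WITHOUT THE CURSE OF DIMENSIONALITY: A UNIVERSAL ALGORITHM AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private Evolution (PE) produces differentially private (DP) synthetic data by perturbing synthetic records and letting the sensitive records choose among the results. Its known distributional guarantees either require a sample size exponential in the dimension or control only the mean. We ask which integral probability metrics (IPMs) PE can optimize in high dimension, among those induced by rotation-invariant classes of Lipschitz queries on the unit ball. Call such an IPM *dimension-free* if, at every accuracy, each dataset has a summary whose size does not depend on $d$. This condition ignores both privacy and computation. We prove that it is nevertheless sufficient: one polynomial-time PE algorithm, which is not told the queries, is accurate for all dimension-free IPMs at once, with a sample size linear in $d$ at each fixed accuracy. The algorithm uses Gaussian variations and replaces nearest-neighbor votes by soft votes. For the Gaussian maximum mean discrepancy, the max-sliced Wasserstein distance, and all Lipschitz functions of Frobenius-bounded linear features, its error is $O\big(1/\sqrt{\log(n\varepsilon/(d\log(1/\delta)))}\big)$. The rate is minimax optimal for the last class. For the first two, assuming subexponentially secure signatures, no polynomial-time DP algorithm beats a fixed power of $1/\log n$.

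## 1 INTRODUCTION

A DP synthetic dataset $S'$ stands in for a sensitive dataset $S$ in analyses that are often chosen after its release. Its quality on a query class $\mathcal F$ is measured by the IPM $D_{\mathcal F}(S,S')=\sup_{f\in\mathcal F}|f(S)-f(S')|$, where $f(S)$ is the average of $f$ over $S$. Private Evolution (Lin et al., 2024) builds $S'$ by alternating public random variation with private selection.

The theory of PE covers two extremes. For all Lipschitz queries, that is, for the 1-Wasserstein distance $W_1$, González Lara et al. (2026) prove error $\tilde O(d(n\varepsilon)^{-1/d})$. This is uninformative once $d$ exceeds $\log(n\varepsilon)$. For linear queries, Anonymous (2026) obtains polynomial dependence on $d$ by evolving a surrogate that measures the distance between means. That paper also finds obstacles to going further: selection on the IPM itself can stall, and realizing two prescribed quadratic statistics is NP-hard. It leaves open which other classes have a usable surrogate and an efficient reconstruction.

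Between the extremes lie metrics designed for high dimension, such as the maximum mean discrepancy (MMD) and the max-sliced Wasserstein distance. They determine the whole distribution, yet their sampling error does not grow with $d$. Our main question is:

*If an IPM avoids the curse of dimensionality statistically, can an efficient PE algorithm avoid it too?*

We show that the answer is yes for every rotation-invariant class of Lipschitz queries, and that one algorithm serves them all. Invariance is natural here, since PE is usually run without knowing the queries and Gaussian variations have no preferred coordinates.

Our first result identifies what has to be controlled. Theorem 3.1 shows that an invariant class with small summaries can contain only functions that approximately depend on a few linear projections and the norm. All such classes are therefore controlled by one transport distance, which charges a coupling for its displacement in the worst single direction.

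Our second result is that evolution can make this distance small. Each sensitive record $x$ divides its vote among the synthetic records $y$ in proportion to $e^{-\|x-y\|^2/2\tau}$. The associated surrogate is a Gaussian-mixture negative log-likelihood. It is nonconvex, and we never minimize it globally. Instead we use stability: a synthetic record whose voters have variance above $2\tau$ in some direction cannot be at a local minimum. A single variation need not make progress from such a point. However, selection by the exponential mechanism makes the evolution reversible, and an entropy argument shows that it is stable on average. Theorem 4.1 obtains error $\alpha$ from
$$n=d\,e^{O(1/\alpha^2)}\log(1/\delta)/\varepsilon$$
records and $d^2e^{O(1/\alpha^2)}$ variations. Theorem 4.2 combines the two results into a characterization.

The exponential dependence has thus moved from the dimension to the accuracy. Section 5 shows that it cannot be removed, by evolution or otherwise.

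### 1.1 Related work

**Theory of Private Evolution.** Besides the analyses above, McMillan et al. (2026) replace $d$ in the Wasserstein exponent by an intrinsic dimension, and give coverage guarantees for well-clustered data. We make no assumption on the data. To our knowledge, no earlier worst-case analysis of PE has polynomial dependence on dimension in a metric that separates distributions.

**Dimension-free synthetic data.** The closest algorithmic precedent is Boedihardjo et al. (2024), who use private PCA and microaggregation to preserve low-order moments at a logarithmic rate. Jain et al. (2023) sharpen their bound on covariance loss, and Eldan (2020) gives related decompositions into pieces of small covariance. Other methods estimate structured statistics and then reconstruct a dataset (Donhauser et al., 2024; Ding et al., 2026; Rosenblatt et al., 2026). Our distance is the subspace robust Wasserstein distance of Paty & Cuturi (2019). The non-private sample complexity of Lipschitz functions of Frobenius-bounded features is studied by Magen & Shamir (2023). Our contributions are that this distance is universal among invariant dimension-free IPMs, and that evolution attains its optimal private rate.

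**Techniques.** The instability of a soft cluster with large variance is the splitting criterion of deterministic annealing (Rose et al., 1990). Our selection rule is that of Barker (1965). Using entropy dissipation to analyze a chain long before it mixes follows Balasubramanian et al. (2022) and Liu et al. (2024). The computational lower bound adapts the signature argument of Dwork et al. (2009) and Ullman & Vadhan (2020).

## 2 NOTATION AND PROBLEM SETUP

Let $\mathbb B^d$ be the Euclidean unit ball. The domain $\mathcal X\subseteq\mathbb B^d$ is convex and compact, with projection $\Pi_{\mathcal X}$. We identify datasets with their empirical measures and write $\mathbb E_x$ for the average over $x\in S$. The letter $C$ denotes universal constants that may change between occurrences.

**Definition 2.1** (Dwork et al., 2006). *An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(\bar S)\in E]+\delta$ for all events $E$ whenever $\bar S$ is obtained by replacing one record of $S$.*

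**Query classes.** A class $\mathcal F$ on $\mathbb B^d$ is *invariant* if its members are 1-Lipschitz and it is closed under composition with orthogonal maps. Its *summary error* is
$$q_s(\mathcal F):=\sup_S\ \min_{|S'|\le s}D_{\mathcal F}(S,S'),$$
over datasets in $\mathbb B^d$. It is at most the worst-case expected error of $s$ independent samples.

**Directional transport.** Define
$$W_{\rm op}(S,S')^2:=\min\big\|\mathbb E(x-y)(x-y)^\top\big\|_{\rm op},$$
where the minimum is over couplings of $x\sim S$ and $y\sim S'$. Using the trace instead would give $W_2^2$. Gluing couplings and applying Minkowski's inequality in each direction gives the triangle inequality. We write $W^+_{\rm op}$ for the same distance after both datasets are lifted by $x\mapsto(x,\|x\|)$. Clearly $W_{\rm op}\le W^+_{\rm op}$.

**Evolution.** A variation of $y$ at scale $\sigma$ is $y+\sigma\xi$ with $\xi\sim N(0,I_d)$. Our populations consist of selected variations, and are projected onto $\mathcal X$ only at the end.

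## 3 ONE DISTANCE CONTROLS EVERY INVARIANT DIMENSION-FREE IPM

Call $f$ a *$(\gamma,k)$-junta* if there is a subspace $L$ of dimension at most $k$, with orthogonal projection $P_L$, such that
$$P_Lx=P_Ly\ \text{ and }\ \|x\|=\|y\|\quad\Longrightarrow\quad|f(x)-f(y)|\le\gamma.$$
The subspace may depend on $f$. The following theorem is proved in Appendix A.1.

**Theorem 3.1** (Small summaries force low-dimensional queries). *Let $\mathcal F$ be invariant and let $s\ge1$ be an integer.*

1. *For every $\eta\in(0,1]$, each $f\in\mathcal F$ is a $(2q_s(\mathcal F)+4\eta,\ 8s/\eta^4)$-junta.*
2. *For all datasets $S,S'$ in $\mathbb B^d$,*
$$D_{\mathcal F}(S,S')\le2q_s(\mathcal F)+10\big(s\,W^+_{\rm op}(S,S')^2\big)^{1/8}.$$

Neither bound involves $d$. The idea is that a query depending on many directions can be changed by a reflection that fixes any given small summary.

For familiar metrics the comparison is linear. Let
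$$\mathcal F_\star:=\{x\mapsto\varphi(Ax):\ \varphi\text{ is 1-Lipschitz},\ \|A\|_F\le1\}.$$
This class contains networks of any width and depth whose first layer has Frobenius norm at most one and whose remaining layers form a 1-Lipschitz map. The $W_1$ distance between projections onto any $k$-dimensional subspace is at most $\sqrt k\,D_{\mathcal F_\star}$. The case $k=1$ bounds the max-sliced $W_1$ distance.

**Proposition 3.1** (Linear comparisons). *On $\mathbb B^d$ we have $D_{\mathcal F_\star}\le W_{\rm op}$, and the MMD with kernel $e^{-\|x-y\|^2/2}$ is at most $4W^+_{\rm op}$.*

The proof is in Appendix A.2.

## 4 A UNIVERSAL PRIVATE EVOLUTION ALGORITHM

Fix a temperature $\tau\in(0,1]$ and a floor $\kappa\ge0$. For a population $Y=(y_1,\dots,y_m)\in(\mathbb R^d)^m$, put
$$K(x,y):=e^{-\|x-y\|^2/2\tau},\qquad \bar K_Y(x):=\frac1m\sum_jK(x,y_j).$$
The surrogate and the *soft votes* are
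$$H(Y):=-\mathbb E_x\log\big(\kappa+\bar K_Y(x)\big),\qquad p_j(x):=\frac{K(x,y_j)}{m(\kappa+\bar K_Y(x))}.$$
Record $y_j$ receives total vote $h_j:=\mathbb E_xp_j(x)$, and its voters have centroid $c_j:=\mathbb E_x[p_j(x)x]/h_j\in\mathcal X$. The remaining mass $h_0:=1-\sum_{j\ge1}h_j$ abstains. Differentiating in $y_j$ gives
$$\nabla_jH=\frac{h_j}{\tau}(y_j-c_j),\qquad \nabla_j^2H=\frac{h_j}\tau I-\frac1{\tau^2}\mathbb E_x\big[p_j(1-p_j)(x-y_j)(x-y_j)^\top\big].\tag{1}$$

### 4.1 Warm-up: every local minimum is accurate

When $\kappa=0$, the votes couple $S$ with a weighted population. The cost matrix of this coupling is
$$\Sigma(Y):=\mathbb E_x\sum_jp_j(x)(x-y_j)(x-y_j)^\top,$$
which nearly appears in the Hessian (1).

**Proposition 4.1** (Stability implies accuracy). *Let $\kappa=0$ and $m\ge2e^{2/\tau}$. Every local minimum $Y$ of $H$ satisfies $W_{\rm op}\big(S,\sum_jh_j\delta_{y_j}\big)^2\le2\tau$.*

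*Proof.* The gradient vanishes, so $y_j=c_j\in\mathcal X$. Hence $K(x,y_j)\in[e^{-2/\tau},1]$ and $p_j\le1/2$. Summing $\nabla_j^2H\succeq0$ over $j$ gives $\Sigma(Y)\preceq2\tau I$. □

The population size is independent of $d$, and the value of the local minimum is irrelevant.

### 4.2 Private evolution with soft votes

We now obtain an averaged form of stability using only variations and private selection. Set
$$\Lambda=e^{26/\tau},\quad\kappa=\frac1\Lambda,\quad m=\lceil2\Lambda\rceil,\quad\beta=md\Lambda,\quad\sigma=\frac1{d\Lambda^3},\quad T=\lceil d^2\Lambda^9\rceil,\quad R=\lceil\tau^{-2}\rceil.$$
We have not optimized these constants. The selection score is the surrogate plus a data-independent confining term:
$$U(Y):=\beta H(Y)+\sum_jV(y_j),\qquad V(y):=d\sqrt{1+\|y\|^2}.$$

**Algorithm 1** Private evolution with soft votes

**Require:** Sensitive dataset $S\in\mathcal X^n$, any public $S_0\in\mathcal X^m$, temperature $\tau$, privacy parameter $\varepsilon$.

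1. Perform $R$ independent runs of the following.
   - Form $Y$ by taking one variation of each record of $S_0$ at scale $d^{-1/2}$. Draw $t$ uniformly from $\{0,\dots,T-1\}$.
   - Repeat $t$ times: draw $j$ uniformly, let $Y'$ be $Y$ with $y_j$ replaced by a variation at scale $\sigma$, and set $Y\leftarrow Y'$ with probability $e^{-U(Y')}/(e^{-U(Y)}+e^{-U(Y')})$.
   - Add each $\Pi_{\mathcal X}(y_j)$ to a common pool with weight $h_j/R$.
2. Add independent Laplace noise of scale $4/(n\varepsilon)$ to the $Rm$ weights. Set negative weights to zero and normalize, using uniform weights if all vanish.
3. Let $M=\lceil Rm/\tau\rceil$. Round each weight up or down to a multiple of $1/M$, preserving the sum. **Return** the corresponding $S'\in\mathcal X^M$.

Each selection is the exponential mechanism (McSherry & Talwar, 2007) applied to a parent and its variation.

**Theorem 4.1** (Private evolution in directional transport). *There are universal constants $C_0,C$ with the following property. Let $\tau,\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and suppose*
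$$n\varepsilon\ge d\,e^{C_0/\tau}\log(1/\delta).\tag{2}$$
*Then Algorithm 1 is $(\varepsilon,\delta)$-DP and, for every $S$ and $S_0$,*
$$\mathbb E\,W_{\rm op}(S,S')^2\le C\tau.$$
*It outputs at most $e^{C_0/\tau}$ records and uses at most $d^2e^{C_0/\tau}$ variations, $O(n^3d)$ arithmetic operations, and $n$ projections.*

The proof is in Appendix A.3.

### 4.3 Which IPMs the algorithm optimizes

Theorem 3.1 also requires the norms to be matched. For $\mathcal X=\mathbb B^d$ with $d\ge2$, define the *lifted algorithm* as follows. Map the data by $x\mapsto(x,\|x\|)$ into the convex set $\{(y,r):\|y\|\le r\le1\}$. Run Algorithm 1 there, scaling by $1/\sqrt2$ beforehand and undoing the scaling afterward. Replace each output $(y,r)$ by the $2\ell$ records
$$y\pm\sqrt{r^2-\|y\|^2}\;e_i,\qquad i=1,\dots,\ell,\qquad \ell:=\min\{d-1,\lceil1/\tau\rceil\},$$
where the $e_i$ are orthonormal and orthogonal to $y$. Each of these records has norm $r$.

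**Theorem 4.2** (Universality). *After enlarging $C_0$, under the hypotheses of Theorem 4.1 the lifted algorithm is $(\varepsilon,\delta)$-DP, runs in polynomial time, and outputs at most $e^{C_0/\tau}$ records with $\mathbb E\,W^+_{\rm op}(S,S')^2\le C\tau$. Hence, for every $s\ge1$,*
$$\mathbb E\sup_{\mathcal F\text{ invariant}}\big[D_{\mathcal F}(S,S')-2q_s(\mathcal F)\big]\le C(s\tau)^{1/8}.$$
*Moreover, for any sequence $(\mathcal F_d)_{d\ge2}$ of invariant classes, the following are equivalent.*

- *(a) For every $\alpha>0$ there is $s$ such that $q_s(\mathcal F_d)\le\alpha$ for all $d$.*
- *(b) For every $\alpha>0$ there is $k$ such that all members of all $\mathcal F_d$ are $(\alpha,k)$-juntas.*
- *(c) For every $\alpha>0$ there is $\tau$ such that the lifted algorithm has $\mathbb E D_{\mathcal F_d}(S,S')\le\alpha$ for all $d$ and all datasets satisfying (2).*

The proof is in Appendix A.4. Any method whose output size is independent of $d$ requires (a), even if it is non-private, knows the queries, and has unlimited time. The theorem says that soft-vote evolution requires nothing more.

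To read off rates, let $\bar n:=n\varepsilon/(d\log(1/\delta))\ge e^{C_0}$ and take $\tau=C_0/\log\bar n$. The same output then has expected error $O(1/\sqrt{\log\bar n})$ in $D_{\mathcal F_\star}$, max-sliced $W_1$, and Gaussian MMD. Taking $s=\lceil\tau^{-1/5}\rceil$, it has error $O((\log\bar n)^{-1/10})$ for every invariant class with sampling error $O(s^{-1/2})$.

## 5 LOGARITHMIC RATES ARE UNAVOIDABLE

The first obstruction is statistical and applies to every private algorithm.

**Proposition 5.1** (Minimax lower bound). *Let $\varepsilon\le1$, $\delta\le\varepsilon/100$, $n\varepsilon\ge2$, and $d\ge C\log(n\varepsilon)$. Every $(\varepsilon,\delta)$-DP algorithm that outputs datasets in $\mathbb B^d$ has, on some $S\in(\mathbb B^d)^n$,*
$$\mathbb E D_{\mathcal F_\star}(S,S')\ge\frac1{C\sqrt{\log(n\varepsilon)}}.$$

For these privacy parameters, Algorithm 1 is therefore minimax optimal up to a constant, for both $D_{\mathcal F_\star}$ and $W_{\rm op}$, throughout the range $C\log(n\varepsilon)\le d\le(n\varepsilon)^{0.99}/\log(1/\delta)$.

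For Gaussian MMD and max-sliced $W_1$, the obstruction is computational. Call a signature scheme for $\lambda$-bit messages *subexponentially secure* if, for some $c\in(0,1]$ and all large $\lambda$, no algorithm running in time $2^{\lambda^c}$ can use the verification key and signatures of random messages to sign a new message with probability at least $1/4$.

**Proposition 5.2** (Polynomial rates are intractable). *Suppose such a scheme exists. Then there is a constant $A$ such that no polynomial-time $(1,1/(100n))$-DP algorithm outputs datasets in $\mathbb B^d$ with expected error at most $(\log n)^{-A}$ for all large $n$, all $d\le(\log n)^A$, and all inputs. This holds for Gaussian MMD and for max-sliced $W_1$.*

The proofs are in Appendices A.5 and A.6.

## 6 CONCLUSION

Among rotation-invariant Lipschitz IPMs, those with dimension-free summaries can all be optimized by one efficient PE algorithm. Its surrogate does not have to bound the target IPM or be minimized globally, because stability already implies accuracy.

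The result concerns the Gaussian model of variations, and its constants and round counts are far from practical. It does not classify query classes that favor particular coordinates, or those whose summaries grow polynomially with $d$. It also remains open whether the usual PE loop, which resamples the entire population after each vote, has the same guarantee when its votes are softened.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been independently verified.

## A MISSING PROOFS

### A.1 Proof of Theorem 3.1

**Many independent directions.** Write $q=q_s(\mathcal F)$, $N=\lceil s/\eta^2\rceil$, and $N_0=\lceil N/\eta^2\rceil\le4s/\eta^4$. Suppose that $f\in\mathcal F$ violates part 1. We choose pairs $(x_i,y_i)$ for $i=1,\dots,N_0$ in turn. The span $L_i$ of the earlier pairs has dimension at most $8s/\eta^4$, so we can arrange
$$P_{L_i}x_i=P_{L_i}y_i,\qquad\|x_i\|=\|y_i\|,\qquad f(x_i)-f(y_i)>2q+4\eta.$$
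The vectors $v_i=(x_i-y_i)/\|x_i-y_i\|$ are orthonormal, since $v_i\perp L_i$ and $v_i\in L_{i+1}$. Equality of norms gives $y_i=x_i-2\langle x_i,v_i\rangle v_i$.

For each $j$ we have $\sum_i\langle x_j,v_i\rangle^2\le1$. Averaging over subsets of size $N$ shows that some such subset $I$ satisfies
$$\frac1N\sum_{j\in I}\ \sum_{i\in I\setminus\{j\}}\langle x_j,v_i\rangle^2\le\frac N{N_0}\le\eta^2.$$
Let $E=\mathrm{span}\{v_i:i\in I\}$ and write $P_Ex_j=\langle x_j,v_j\rangle v_j+w_j$. The average of $\|w_j\|$ over $j\in I$ is at most $\eta$.

**A reflection fixing the summary.** Let $S=(x_j)_{j\in I}$ and choose $S'$ with $|S'|\le s$ and $D_{\mathcal F}(S,S')\le q$. Put $E'=E\cap(S')^\perp$, and let $Qx=x-2P_{E'}x$. The orthogonal map $Q$ fixes each record of $S'$. Both $f$ and $f\circ Q$ belong to $\mathcal F$, so
$$f(S)-(f\circ Q)(S)\le2q.$$
On the other hand,
$$\|Qx_j-y_j\|\le2\|v_j-P_{E'}v_j\|+2\|w_j\|,\qquad\sum_{j\in I}\|v_j-P_{E'}v_j\|^2=\dim E-\dim E'\le s.$$
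The average of $\|Qx_j-y_j\|$ is thus at most $2\sqrt{s/N}+2\eta\le4\eta$. Since $f$ is 1-Lipschitz, the average of $f(x_j)-f(y_j)$ is at most $2q+4\eta$. This contradiction proves part 1.

**From juntas to transport.** Let $f$ be a 1-Lipschitz $(\gamma,k)$-junta with projection $P$. For $x,y\in\mathbb B^d$, put $a=\|P(x-y)\|$ and $b=\big|\|x\|-\|y\|\big|$. Rotate $y-Py$, within the kernel of $P$, to point along $x-Px$, and call the resulting point $y'$. If $x=Px$, take $y'=y$. Then $|f(y)-f(y')|\le\gamma$. The squares of $\|x-Px\|$ and $\|y-Py\|$ differ by at most $2(a+b)$, and $a\le2$, so
$$\|x-y'\|\le a+\sqrt{2(a+b)}\le3\sqrt{a+b}.$$
Under an optimal coupling for $W:=W^+_{\rm op}(S,S')$ we have $\mathbb Ea\le\sqrt k\,W$ and $\mathbb Eb\le W$. Therefore, for any $S,S'$,
$$|f(S)-f(S')|\le\gamma+3\sqrt{(\sqrt k+1)W}.\tag{3}$$
By part 1, $D_{\mathcal F}(S,S')\le2q+4\eta+6(sW^2)^{1/4}/\eta$. If $0<sW^2\le1$, take $\eta=(sW^2)^{1/8}$. Otherwise part 2 is immediate, since either the empirical measures coincide or we can use $D_{\mathcal F}\le2$. □

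### A.2 Proof of Proposition 3.1

For a coupling with cost matrix $\Gamma=\mathbb E(x-y)(x-y)^\top$ and any linear map $A$,
$$\mathbb E\|A(x-y)\|\le\sqrt{\mathrm{tr}(A\Gamma A^\top)}\le\|A\|_F\|\Gamma\|_{\rm op}^{1/2}.$$
This proves the first claim.

A function in the unit ball of the Gaussian reproducing kernel Hilbert space (RKHS) has the form $e^{-\|x\|^2/2}F(x)$, where $F(x)=\sum_{i\ge0}\langle A_i,x^{\otimes i}\rangle/\sqrt{i!}$ for symmetric tensors with $\sum_i\|A_i\|_F^2\le1$. Telescoping gives $|\langle A_i,x^{\otimes i}-y^{\otimes i}\rangle|\le i\|A_i(x-y,\cdot)\|_F$ on $\mathbb B^d$. Under an optimal coupling for $W^+_{\rm op}$, Cauchy–Schwarz yields
$$\mathbb E|F(x)-F(y)|\le\Big(\sum_i i^2/i!\Big)^{1/2}W^+_{\rm op}=\sqrt{2e}\,W^+_{\rm op}.$$
Also $|F|\le e^{1/2}$, and $r\mapsto e^{-r^2/2}$ is $e^{-1/2}$-Lipschitz. The MMD is therefore at most $(\sqrt{2e}+1)W^+_{\rm op}$. □

### A.3 Proof of Theorem 4.1

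We bound the derivatives of the score, prove privacy, and then prove accuracy.

**Derivative bounds.** Let $\phi_x(Y)=-\log(\kappa+\bar K_Y(x))$. Differentiate in $y_j$ along a unit vector $v$, and write $p=p_j(x)$ and $w=\langle x-y_j,v\rangle/\tau$. Then $p'=p(1-p)w$ and $w'=-1/\tau$, so
$$\phi_x'=-pw,\qquad\phi_x''=\frac p\tau-p(1-p)w^2,\qquad\phi_x'''=p(1-p)\Big(\frac{3w}\tau-(1-2p)w^3\Big).$$
We have $p\le\Lambda K(x,y_j)/m\le1/2$, and $K(x,y_j)|w|^i\le1.2\,\tau^{-i/2}$ for $i\le3$. All three derivatives are thus at most $5\Lambda\tau^{-3/2}/m$ in absolute value. Those of $V$ are at most $d$, $d$, and $3d$. It follows that the first three directional derivatives in $y_j$ of $\beta\phi_x$, and of $U$, are bounded by $d\Lambda^3=1/\sigma$.

**Privacy.** Let neighboring datasets differ in $x$ and $\bar x$. Consider the full transcript of the runs. Only the selection bits have conditional laws that depend on the data. Given the past, $j$, and $\xi$, Taylor's theorem shows that the log-odds of the next bit under the two datasets differ by at most $\zeta/n$, where
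$$\zeta=|\langle \sigma\beta\nabla_j\phi_x,\xi\rangle|+|\langle\sigma\beta\nabla_j\phi_{\bar x},\xi\rangle|+\sigma\|\xi\|^2.$$
Both vectors paired with $\xi$ have norm at most one and are determined before $\xi$ is drawn. Since $\sigma d\le e^{-78}$, we get $\mathbb E[e^\zeta\mid\text{past}]\le C$.

The privacy loss $Z$ of the bit satisfies $|Z|\le\zeta/n$. Its mean given the past, $j$, and $\xi$ is a divergence between two Bernoulli laws, and is at most $\zeta^2/n^2$. Using $e^z\le1+z+z^2e^{|z|}$, for $1\le\lambda\le n/2$ we obtain
$$\mathbb E[e^{\lambda Z}\mid\text{past}]\le e^{C\lambda^2/n^2}.$$
There are at most $RT$ bits, so the total loss exceeds $\varepsilon/2$ with probability at most $\exp(CRT\lambda^2/n^2-\lambda\varepsilon/2)$. Take $\lambda=4\log(1/\delta)/\varepsilon$. Since $RT\le d^2e^{C/\tau}$, condition (2) with $C_0$ large gives $\lambda\le n/2$ and makes this probability at most $\delta$. The transcript is $(\varepsilon/2,\delta)$-DP.

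Given the transcript, the weight vector has $\ell_1$-sensitivity at most $2/n$. Its noisy release is $\varepsilon/2$-DP, and the rest is post-processing.

**Entropy dissipation.** Fix one run, and let $\rho_t$ be the density of its population after $t$ steps. The chain is reversible for $\pi\propto e^{-U}$. We have $\rho_0\le(d/2\pi)^{md/2}$, where this occurrence of $\pi$ is the numerical constant, and
$$\int e^{-V}\le\int e^{-d\|y\|}\,dy=\frac{d!}{d^d}\mathrm{vol}(\mathbb B^d)\le\Big(\frac{2\pi e}d\Big)^{d/2}.$$
Consequently,
$$\|\rho_0\|_\infty\Big(\int e^{-V}\Big)^m\le e^{md/2}.\tag{4}$$
Moreover $-1\le H\le26/\tau$ and $\mathbb E_{\rho_0}V(y_j)\le2d$. Together with (4), these give $\mathrm{KL}(\rho_0\|\pi)\le30\beta/\tau$.

Let $u_t=\sqrt{\rho_t/\pi}$. For a proposal $Y'$ at index $j$, with acceptance probability $a=a(Y,Y')$, define
$$e_{t,j}(Y):=\pi(Y)\,\mathbb E_\xi\big[a(1-a)(u_t(Y)-u_t(Y'))^2\big],\qquad\mathcal E_{t,j}:=\int e_{t,j}.$$
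For any nonnegative random variable $u$, the inequality $\log z\ge1-1/z$ gives
$$\mathbb E\Big[u^2\log\frac{u^2}{\mathbb Eu^2}\Big]\ge2\|u\|_2(\|u\|_2-\mathbb Eu)\ge\mathrm{Var}(u).$$
By reversibility, $u_{t+1}^2(Y)=\mathbb E_{j,\xi}[(1-a)u_t^2(Y)+a\,u_t^2(Y')]$. Apply Jensen's inequality for $z\log z$ to the average over $(j,\xi)$, and the preceding display to the two-point law $(1-a,a)$. Integrating against the stationary law $\pi$ yields
$$\mathrm{KL}(\rho_t\|\pi)-\mathrm{KL}(\rho_{t+1}\|\pi)\ge\frac1m\sum_j\mathcal E_{t,j}.$$
Summing over $t$ and substituting the parameters,
$$\frac1{Tm}\sum_{t<T}\sum_j\mathcal E_{t,j}\le\frac{30\beta}{\tau T}\le d\sigma^2.\tag{5}$$

**From dissipation to curvature.** Fix $t$, $j$, and a deterministic unit vector $v$. Let $Y^\pm$ be $Y$ with $y_j$ shifted by $\pm\sigma v$, and let $\Delta_\pm=U(Y^\pm)-U(Y)\in[-1,1]$. We compare $Y$ with $Y^+$ through the variations that both can propose.

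For a proposal $Y'$ from $Y$ at index $j$,
$$\mathbb E_\xi|U(Y')-U(Y)|\le\mathbb E_\xi\big[\sigma|\langle\nabla_jU,\xi\rangle|+\sigma\|\xi\|^2/2\big]\le3/2.$$
By Markov's inequality, the event $|U(Y')-U(Y)|+|\langle\xi,v\rangle|\le5$ has probability at least $1/2$. On this event:

- The factor $a(1-a)$ is at least $e^{-6}/4$ for both moves $Y\to Y'$ and $Y^+\to Y'$.
- The density of proposing $Y'$ from $Y^+$ is $e^{\langle\xi,v\rangle-1/2}\ge e^{-6}$ times its density from $Y$.

Also $\pi(Y^+)/\pi(Y)\in[e^{-1},e]$. Average the inequality
$$(u_t(Y)-u_t(Y^+))^2\le2(u_t(Y)-u_t(Y'))^2+2(u_t(Y^+)-u_t(Y'))^2$$
over this event. The result is
$$\sqrt{\pi(Y)\pi(Y^+)}\,(u_t(Y)-u_t(Y^+))^2\le C\big(e_{t,j}(Y)+e_{t,j}(Y^+)\big).$$
Now integrate over $Y$ and expand the square. The two squared terms contribute $\mathbb E_{\rho_t}e^{-\Delta_+/2}$ and, after a translation, $\mathbb E_{\rho_t}e^{-\Delta_-/2}$. The cross term is $-2\int\sqrt{\rho_t(Y)\rho_t(Y^+)}\ge-2$. Hence
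$$\mathbb E_{\rho_t}\big[e^{-\Delta_+/2}+e^{-\Delta_-/2}-2\big]\le C\mathcal E_{t,j}.\tag{6}$$

Write $U'=\langle\nabla_jU,v\rangle$ and $U''=v^\top\nabla_j^2Uv$. Taylor's theorem gives $\Delta_\pm=\pm\sigma U'+\sigma^2U''/2+r_\pm$ with $|r_\pm|\le\sigma^2/6$. Therefore
$$\Delta_++\Delta_-\le\sigma^2U''+\frac{\sigma^2}3,\qquad\Delta_+^2+\Delta_-^2\ge\frac{(\Delta_+-\Delta_-)^2}2\ge\sigma^2(U')^2-\frac{\sigma^4}{18}.$$
Since $e^{-z/2}\ge1-z/2+z^2/16$ on $[-1,1]$, the integrand in (6) is at least $\sigma^2[(U')^2/16-U''/2-1]$. Average over $j$ and $t$ and apply (5). For the final population $Y$ of the run, we obtain
$$\frac1m\sum_j\mathbb E\big[\langle\nabla_jU,v\rangle^2-8v^\top\nabla_j^2Uv\big]\le Cd.\tag{7}$$

**The voters are close to their records.** By (1) and $p_j\le1/2$,
$$\frac1m\sum_jv^\top\nabla_j^2Uv\le\frac{d\Lambda}\tau-\frac{d\Lambda}{2\tau^2}v^\top\Sigma(Y)v+d.$$
Substituting into (7),
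$$\frac1m\sum_j\mathbb E\langle\nabla_jU,v\rangle^2+\frac{4d\Lambda}{\tau^2}\mathbb E[v^\top\Sigma(Y)v]\le\frac{Cd\Lambda}\tau.$$
Both terms on the left are nonnegative, and $v$ is arbitrary. The second term gives
$$\mathbb E\,\Sigma(Y)\preceq C\tau I.\tag{8}$$
Summing the first term over an orthonormal basis gives $m^{-1}\sum_j\mathbb E\|\nabla_jU\|\le Cd\sqrt{\Lambda/\tau}$. By (1), $(\beta/\tau)h_j\|y_j-c_j\|\le\|\nabla_jU\|+d$. Hence
$$\mathbb E\sum_jh_j\|y_j-c_j\|\le C\sqrt{\tau/\Lambda}\le C\tau.\tag{9}$$

**Few votes abstain.** Let $G=\{Y:\sum_j\|y_j\|^2\le8m\}$. By Chebyshev's inequality, the initial noise has squared norm at most $3m$ except with probability $1/m$. Thus $\rho_0(G)\ge1-1/m$. On $G$, Jensen's inequality gives $H\le8/\tau$ and $\sum_jV(y_j)\le3md$, so
$$\rho_0\mathbf 1_G\le\|\rho_0\|_\infty\,e^{8\beta/\tau+3md}\,e^{-U}.$$
The chain preserves the measure $e^{-U}$, so this domination persists in time. Using (4), at every time,
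$$\Pr[H(Y)>9/\tau]\le1/m+e^{3.5md-\beta/\tau}\le C\tau.$$
If $H(Y)\le9/\tau$, some $x'\in S$ has $\bar K_Y(x')\ge e^{-9/\tau}-\kappa\ge e^{-10/\tau}$. For any $x\in S$ we have $\|x-y\|^2\le2\|x'-y\|^2+8$. By Jensen's inequality,
$$\bar K_Y(x)\ge e^{-4/\tau}\bar K_Y(x')^2\ge e^{-24/\tau}.$$
Then $h_0\le\kappa e^{24/\tau}\le\tau$. Altogether,
$$\mathbb Eh_0\le C\tau.\tag{10}$$

**Assembling the output.** In run $r$, couple $x\sim S$ with $\hat y_j=\Pi_{\mathcal X}(y_j)$ with probability $p_j(x)$, and send abstentions to $\hat y_1$. Let $\Gamma_r$ be the cost matrix. A second-moment matrix is smallest around the centroid, and $\|\hat y_j-c_j\|\le\min\{2,\|y_j-c_j\|\}$ because $c_j\in\mathcal X$. Therefore
$$\Gamma_r\preceq\Sigma(Y)+\Big(2\sum_jh_j\|y_j-c_j\|+4h_0\Big)I.$$
By (8)–(10), $\mathbb E\Gamma_r\preceq C\tau I$. The $\Gamma_r$ are independent and $\|\Gamma_r\|_F\le4$. Bounding the fluctuation of their mean in Frobenius norm gives
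$$\mathbb E\Big\|\frac1R\sum_r\Gamma_r\Big\|_{\rm op}\le C\tau+\frac4{\sqrt R}\le C\tau.$$
Thus the average $\nu$ of the coupled populations satisfies $\mathbb EW_{\rm op}(S,\nu)^2\le C\tau$.

The noisy weights differ from those of $\nu$ by at most $\mathbb Eh_0+4Rm/(n\varepsilon)\le C\tau$ in expected $\ell_1$ norm. Clipping and normalizing at most double this error, and rounding adds at most $\tau$. Hence
$$\mathbb E\,\mathrm{TV}(\nu,S')\le C\tau.\tag{11}$$
Changing a coupling on an event of probability $\theta$ adds at most $4\theta I$ to its cost matrix. This proves the accuracy bound.

Finally, there are at most $R(m+T)\le d^2e^{C_0/\tau}\le n^2$ variations and $Rm\le n$ projections. Each step takes $O(nd)$ operations if the values $\bar K_Y(x)$ are stored. □

### A.4 Proof of Theorem 4.2

Lifting acts on each record separately, and the replacement step is post-processing. Privacy and efficiency therefore follow from Theorem 4.1. Let $S''$ be the output before replacement, and let $\omega(y,r)=r^2-\|y\|^2\in[0,1]$. Coupling each record of $S''$ with the lifts of its $2\ell$ replacements has cost matrix at most $(\omega(S'')/\ell)I$. By the triangle inequality, it suffices to show $\mathbb E\omega(S'')\le C\ell\tau$.

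This is immediate if $\ell=\lceil1/\tau\rceil$. Suppose $\ell=d-1$. With $\mathbb E_j$ denoting the average over the voters of record $j$, their unscaled lifted centroid is $c_j=(\mathbb E_jx,\mathbb E_j\|x\|)$. Thus
$$\omega(c_j)=(\mathbb E_j\|x\|)^2-\|\mathbb E_jx\|^2\le\mathbb E_j\|x-\mathbb E_jx\|^2.$$
Taking the trace in (8) gives $\mathbb E\sum_jh_j\omega(c_j)\le Cd\tau$. The function $\omega$ is bounded and Lipschitz on the lifted domain. So (9)–(11) give $\mathbb E\omega(S'')\le Cd\tau\le C\ell\tau$, as required.

The simultaneous bound now follows from Theorem 3.1 and Jensen's inequality. Part 1 of that theorem shows that (a) implies (b). Inequality (3) shows that (b) implies (c). Assume (c), and fix $\alpha$ and the corresponding $\tau$. Any dataset can be replicated until (2) holds, without changing its empirical measure. Some output of the algorithm then has error at most $\alpha$, and it has at most $e^{C_0/\tau}$ records. This is (a). □

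### A.5 Proof of Proposition 5.1

Let $g=\lfloor1/\varepsilon\rfloor$, $N=\lfloor n/g\rfloor\le2n\varepsilon$, and $k=\lceil8\log(300N)\rceil\le d$. Draw $z_1,\dots,z_N$ independently and uniformly from $\{\pm k^{-1/2}\}^k\subset\mathbb R^d$. Let $S$ contain $g$ copies of each $z_i$, padded with zeros. These copies make up at least half of $S$.

Let $P$ project onto the first $k$ coordinates, and let $\nu$ be the projected output. Put
$$\theta_i=\min\big\{1,\ N\nu(\{y:\|y-z_i\|\le1/2\})\big\}.$$
For fixed $y\in\mathbb B^k$, Hoeffding's inequality gives $\Pr[\|y-z_i\|\le1/2]\le\Pr[\langle y,z_i\rangle\ge1/2]\le e^{-k/8}$. If the copies of $z_i$ were replaced by zeros, the output would be independent of $z_i$, and $\theta_i$ would have mean at most $Ne^{-k/8}$. By group privacy, on the actual dataset,
$$\mathbb E\theta_i\le eNe^{-k/8}+eg\delta\le0.04.$$
In any coupling of $PS$ and $\nu$, at most $\theta_i/N$ of the mass of group $i$ travels distance $1/2$ or less. Hence $\mathbb EW_1(PS,\nu)\ge\frac12(\frac12-0.04)$. Taking $A=P/\sqrt k$ in the definition of $\mathcal F_\star$, Kantorovich duality gives $\mathbb ED_{\mathcal F_\star}(S,S')\ge0.23/\sqrt k$. Some choice of the $z_i$ attains this bound. □

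### A.6 Proof of Proposition 5.2

Fix a verification key and write verification as a NAND circuit with $d=\mathrm{poly}(\lambda)$ wires. Encode a signed message by $x=w/d\in\mathbb B^d$, where $w\in\{0,1\}^d$ lists the wire values. For general $x$, put $w=d\cdot x$ and
$$Q(x)=\sum_i(w_i^2-w_i)^2+\sum_{\text{gates }(i,j)\to l}(w_l-1+w_iw_j)^2+(w_{\rm out}-1)^2.$$
This quartic is nonnegative and vanishes on valid encodings. If $Q(x)\le10^{-4}$, each $w_i$ is within $0.02$ of $\{0,1\}$. After rounding, every gate and output residual is an integer of magnitude less than one. So $x$ decodes to a valid signed message.

By polarization, $Q$ is a combination of 1-Lipschitz functions of one-dimensional projections, with total coefficient $\mathrm{poly}(d)$ on $\mathbb B^d$. By the representation in Appendix A.2, $e^{-\|x\|^2/2}Q(x)$ has Gaussian RKHS norm $\mathrm{poly}(d)$. Thus, for either metric $D$ and any dataset $S$ of valid encodings,
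$$Q(S')\le\mathrm{poly}(d)\,D(S,S').$$

Take $n=\lfloor2^{\lambda^{c/2}}\rfloor$ and let $S$ encode signatures of $n$ independent uniform messages. For a large enough constant $A$, we have $d\le(\log n)^A$, and the assumed accuracy gives $\mathbb EQ(S')\le10^{-4}/2$. With probability at least $1/2$, some synthetic record then decodes to a valid signed message. Output the first such message and its signature.

Replacing record $i$ by zero makes the output independent of message $i$. By privacy, the output equals that message with probability at most $e2^{-\lambda}+1/(100n)$. A union bound shows that we sign a new message with probability at least $0.49-o(1)$. The running time is $\mathrm{poly}(n,\lambda)\le2^{\lambda^c}$ for large $\lambda$, contradicting security. □
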